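# Approximating Real, Complex and Quaternion Semidefinite Cones by Smaller Real Blocks

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

An SDP (semidefinite program) in complex or quaternion Hermitian matrices is commonly solved by rewriting it in real symmetric matrices, and an SDP with one large block is often relaxed to an SDP with several smaller blocks. Kojima, Kojima and Hara [13] gave an algebraic setting that contains both operations. Let $\mathbb K$ be $\mathbb R$, $\mathbb C$ or $\mathbb H$, and let $d=1,2,4$ be its real dimension. Their representation of the matrix algebra $\mathcal M_n(\mathbb K)$ converts every SDP of order $n$ over $\mathbb K$ into a real SDP of order $dn$. Their classification splits every real \*-subalgebra into irreducible blocks. We ask

(a) how much accuracy is lost when the order $dn$ is reduced by a fixed proportion, and

(b) how much of it is recovered by using many blocks of the reduced order.

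We answer both questions up to constant factors that depend on the proportion.

Let $\mathcal M_n(\mathbb K)^h$ be the space of Hermitian matrices, $n\ge2$. For $\alpha\ge1$ put
$$\Delta_\alpha=\Big\{X\in\mathcal M_n(\mathbb K)^h:\ \operatorname{tr}X=1,\ X\succeq-\frac{\alpha-1}{n}I\Big\},\qquad \Delta=\Delta_1 .$$
Thus $\Delta$ is the base of the positive semidefinite cone, and $\Delta_\alpha$ is its dilation by the factor $\alpha$ about $I/n$.

A *\*-subalgebra* $\mathcal T$ of $\mathcal M_N(\mathbb R)$ is a subalgebra that contains $I$ and is closed under transposition. We call $N$ its *order*. Its *block order* is the largest dimension of a minimal nonzero $\mathcal T$-invariant subspace of $\mathbb R^N$. For the block diagonal algebra $\bigoplus_j\mathcal M_{N_j}(\mathbb R)$, the block order is $\max_j N_j$. A *formulation in $\mathcal T$ with ratio $\alpha$* consists of an affine space $\mathcal A$ of symmetric matrices in $\mathcal T$ and an affine map $\pi$ such that
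$$\Delta\ \subset\ \pi(\{Z\in\mathcal A: Z\succeq O\})\ \subset\ \Delta_\alpha .$$
Such a formulation gives the largest eigenvalue of every Hermitian matrix of trace zero within the factor $\alpha$. Auxiliary variables are allowed, and $\pi$ need not respect any algebraic structure. Like the conversion in [13], a formulation must serve all objective functions at once.

Here is a simple example. Take $\mathbb K=\mathbb R$ and divide the indices into $r\ge3$ equal groups. Require $\operatorname{tr}X=1$, and require that deleting any one group leave a positive semidefinite matrix. This uses $r$ blocks of order $(1-1/r)n$. Choose one index from each group, and place on them a multiple of $I-J/(r-1)$, where $J$ is the all-ones matrix. This shows that the ratio exceeds $n/r^2$. We will see that a bounded number of blocks of this order can attain a ratio of order $\sqrt n$, and no better.

Regarding (a), a dimension count shows that a real formulation needs order at least about $\sqrt d\,n$. Lee, Wei and de Wolf [14] separated real from complex positive semidefinite rank by the corresponding asymptotic factor $\sqrt2$. Wang [17] made the complex-to-real conversion more economical while keeping the order $2n$. For $n=2$ the set $\Delta$ is a Euclidean ball, whose exact formulations were studied by Li and Shu [15].

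Regarding (b), Fawzi [7] and Averkov [3] showed, for $n=3$ and for all $n$ respectively, that the real cone has no exact formulation with smaller blocks. Approximations by principal submatrices were studied in [4], and polyhedral approximations in [8]. The closest work is that of Song and Parrilo [16]. They proved that a constant ratio requires $\exp(\Omega(\min\{\sqrt n,n/k\}))$ blocks of order $k$. When $k$ is proportional to $n$, this bound is a constant. That is the range treated here.

Section 2 states the main results, which can be summarized as follows. Here $\epsilon>0$ is fixed and small, $n$ is large, and the constants depend on $\epsilon$.

- Every formulation of order $N$ and block order at most $(d-\epsilon)n$ has ratio $\Omega(n/\sqrt N)$. For $N$ between a constant multiple of $n$ and $n^2$, this is attained with blocks of order at most $\epsilon n$.
- For $\mathbb K=\mathbb C$ or $\mathbb H$, the best ratio at order $N$ is $\Theta(\sqrt n)$ throughout the range $(\sqrt d+\epsilon)n\le N\le(d-\epsilon)n$, while it is $1$ at $N=dn$.

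Thus real formulations of the complex cone of order $1.99n$ improve on those of order $1.42n$ by only a constant factor.

Section 3 proves that two large subsets of the unit ball of $\mathbb K^n$ contain a nearly orthogonal pair. The real dimension $dn$ enters the lower bound through this result.

Section 4 proves the lower bound, and Section 5 constructs the formulations that match it.

## 2. Approximate Formulations in \*-Subalgebras.

Put $D=dn$. We identify $\mathbb K^n$ with $\mathbb R^D$, with inner product $x\cdot y=\operatorname{Re}(x^*y)$ and norm $|x|$. Likewise we identify $\mathbb K$ with $\mathbb R^d$. For $\omega\in\mathbb K$,
$$\omega\cdot(x^*y)=(x\omega)\cdot y=x\cdot(y\bar\omega),\qquad |x\omega|=|x||\omega|. \tag{1}$$
Let $\rho(X)\in\mathcal M_D(\mathbb R)$ be the matrix of $x\mapsto Xx$. Up to a sign convention, this is the representation in Section 5.1 of [13]. A Hermitian $X$ is positive semidefinite if and only if $\rho(X)$ is.

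For real matrices we write $A\bullet B=\operatorname{tr}A^TB$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. "Measurable" means Borel measurable.

**Theorem 2.1.** *For every $\delta\in(0,1)$ there is a $c>0$, depending only on $\delta$, with the following property. Let $\mathcal T$ be a \*-subalgebra of $\mathcal M_N(\mathbb R)$ of block order at most $(1-\delta)dn$. If there is a formulation in $\mathcal T$ with ratio $\alpha$, then*
$$\alpha\ge c\,\frac{n}{\sqrt N}.$$

**Theorem 2.2.** *For every $\epsilon\in(0,1)$ there is an integer $C$, depending only on $\epsilon$, such that the following hold for $n\ge C$.*

*(A) If $Cn\le N\le n^2$, there is a formulation with ratio $Cn/\sqrt N$ in a real block diagonal algebra of order at most $N$. It has at most $2N/n$ blocks, each of order at most $\epsilon n$.*

*(B) There is a formulation with ratio $C\sqrt n$ in a real block diagonal algebra of order at most $(\sqrt d+\epsilon)n$.*

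**Corollary 2.3.** *Fix $\epsilon\in(0,1)$ and $\theta\in(0,d)$, and let $n$ be sufficiently large. The constants below depend only on $\epsilon$ and $\theta$.*

*(A) Let $\mathbb K=\mathbb C$ or $\mathbb H$. The infimum of the ratios of real formulations of order at most $N$ is*
$$\begin{cases}\infty&\text{if } N\le(\sqrt d-\epsilon)n,\\ \Theta(\sqrt n)&\text{if }(\sqrt d+\epsilon)n\le N\le(d-\epsilon)n,\\ 1&\text{if }N\ge dn.\end{cases}$$

*(B) Let $\mathbb K=\mathbb R$, $\mathbb C$ or $\mathbb H$. There is a constant $C$ such that, for $C\le\alpha\le\sqrt n$, the least number of real blocks of order at most $\theta n$ in a formulation with ratio $\alpha$ is $\Theta(n/\alpha^2)$.*

*Proof:* The first case of (A) follows by comparing $N(N+1)/2$ with $\dim\Delta=n-1+dn(n-1)/2$. The second follows from Theorems 2.1 and 2.2 (B). The third is given by $\rho$.

In (B), Theorem 2.1 shows that the order is at least $c^2n^2/\alpha^2$, which bounds the number of blocks from below. For the upper bound, use Theorem 2.2 (A) with $\epsilon=\min\{\theta,1/2\}$ and $N=\max\{Cn,\lceil C^2n^2/\alpha^2\rceil\}$. ∎

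## 3. Nearly Orthogonal Pairs in Large Sets.

Let $\mathbb B$ be the closed unit ball of $\mathbb K^n$, and let $\nu$ be the uniform probability measure on it. Put
$$\Lambda=202,\qquad c_1=\frac1{8\Lambda^2},\qquad C_1=32\Lambda+8 .$$

**Theorem 3.1.** *Let $0<w\le1$. If measurable sets $\mathcal X,\mathcal Y\subset\mathbb B$ satisfy*
$$\nu(\mathcal X)\ge w^D,\qquad \nu(\mathcal Y)\ge\exp(-c_1w^2D),$$
*then*
$$\inf\{|x^*y|:x\in\mathcal X,\ y\in\mathcal Y\}\le\frac{C_1}{w\sqrt D}.$$

This is a relative of the forbidden intersection theorem of Frankl and Rödl [9]. The feature we need is that $\mathcal X$ may have the volume of a ball of small radius $w$, with the power $w^2$ in the condition on $\mathcal Y$. The proof spends entropy to obtain concentration, an idea also found in Eldan [6].

For a probability measure $p$ on $\mathbb B$, let $m_p$ be its mean and $\Sigma_p$ its real covariance matrix. Let $H(p)=\int\log(dp/d\nu)\,dp$ be its relative entropy, with $H(p)=\infty$ if $p$ has no density. We first record two standard estimates.

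**Lemma 3.2.**

*(i) Let $h\ge2$ and $\nu(\mathcal Y)\ge e^{-h}$. If $y$ is uniform in $\mathcal Y$, then $E|x^*y|\le\sqrt{8h/D}$ for every $x\in\mathbb B$.*

*(ii) If $H(p)<\infty$, then $(\det\Sigma_p)^{1/D}\ge e^{-2H(p)/D}/(5D)$.*

*Proof:* (i) Comparison of even moments with those of a Gaussian gives $\int e^{\theta\cdot y}d\nu(y)\le e^{|\theta|^2/(2D)}$ for $\theta\in\mathbb R^D$. Let $g$ be a standard Gaussian vector in $\mathbb K=\mathbb R^d$. By (1),
$$\int e^{D|x^*y|^2/4}d\nu(y)=E_g\int e^{\sqrt{D/2}\,(xg)\cdot y}d\nu(y)\le E_g\,e^{|g|^2/4}=2^{d/2}\le4 .$$
Jensen's inequality on $\mathcal Y$ now gives $D\,E|x^*y|^2/4\le h+\log4\le2h$.

(ii) A Gaussian has the largest differential entropy for a given covariance. Hence
$$\log\operatorname{vol}\mathbb B-H(p)\le\tfrac12\log\big((2\pi e)^D\det\Sigma_p\big).$$
An inscribed cube gives $\operatorname{vol}\mathbb B\ge(2/\sqrt D)^D$, and $2\pi e/4<5$. ∎

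*Proof of Theorem 3.1:* Put $h=c_1w^2D$. If $h<2$, then $w\sqrt D<C_1$ and the assertion is trivial. So assume $h\ge2$. Taking closures, we may also assume that $\mathcal X$ and $\mathcal Y$ are compact.

(i) Put $\lambda=\Lambda D/w$. For probability measures $p$ on $\mathcal X$ and $q$ on $\mathcal Y$, define
$$J(p,q)=H(p)+H(q)-\frac D2\big(|m_p|^2+|m_q|^2\big)+\lambda\,E|x^*y| ,$$
where $x$ and $y$ are independent with laws $p$ and $q$. Relative entropy is weakly lower semicontinuous, and the other terms are weakly continuous. Hence $J$ has a minimizer $(p,q)$, which we fix.

By Lemma 3.2 (i), the value of $J$ at the uniform measures on $\mathcal X$ and $\mathcal Y$ is at most $D\log(1/w)+h+D$. Since $h\le D$ and $|m_p|,|m_q|\le1$, we get
$$H(p)+H(q)\le D\log(1/w)+3D. \tag{2}$$

(ii) Let $f(x)$ and $g(y)$ be bounded measurable functions with mean zero and with $f,g\ge-1$. The difference $J((1+f)p,(1+g)q)-J(p,q)$ is the sum of a linear functional of $f$, a linear functional of $g$, and
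$$\begin{aligned}Q(f,g)={}&E[(1+f)\log(1+f)]+E[(1+g)\log(1+g)]\\&-\frac D2\big(|E[fx]|^2+|E[gy]|^2\big)+\lambda E\big[f(x)g(y)|x^*y|\big].\end{aligned}$$
The linear functionals are finite because $H(p)$ and $H(q)$ are. Since $Q(sf,sg)=O(s^2)$ as $s\to0$, minimality forces both functionals to vanish. Therefore $Q(f,g)\ge0$ for all such $f$ and $g$. We use this in two ways.

First, let $f$ and $g$ be any bounded functions with mean zero and variance one. The coefficient of $s^2$ in $Q(sf,-sg)$ is nonnegative, so
$$E\big[f(x)g(y)|x^*y|\big]\le1/\lambda. \tag{3}$$

Second, take $g=0$ and $1+f=e^{\theta\cdot(x-m_p)-\psi}$, where $\psi=\log Ee^{\theta\cdot(x-m_p)}$. With $a=E[fx]$, the inequality $Q\ge0$ reads $\theta\cdot a-\psi\ge D|a|^2/2$. Thus
$$Ee^{\theta\cdot(x-m_p)}\le e^{|\theta|^2/(2D)}\quad\text{for every }\theta\in\mathbb R^D. \tag{4}$$
The same holds for $y-m_q$.

(iii) Put $z=m_p^*m_q$ and
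$$\xi=x^*y-z=(x-m_p)^*y+m_p^*(y-m_q).$$
Apply (1) and (4), conditioning on $y$ for the first summand. Each real component of either summand exceeds $s$ in absolute value with probability at most $2e^{-Ds^2/2}$, so its fourth moment is at most $16/D^2$. Each summand therefore has $L^4$ norm at most $2\sqrt{d/D}$, and
$$(E|\xi|^4)^{1/4}\le8/\sqrt D. \tag{5}$$
In particular $E|x^*y|\le|z|+8/\sqrt D$. It remains to show that $|z|\le32\Lambda/(w\sqrt D)$, and we may assume $z\ne0$.

Put $\omega=z/|z|$. By (1), $\omega\cdot(x^*y)=x^TUy$ for an orthogonal matrix $U\in\mathcal M_D(\mathbb R)$. Since
$$\omega\cdot(z+\xi)\le|z+\xi|\le\frac{|z+\xi|^2+|z|^2}{2|z|}=\omega\cdot(z+\xi)+\frac{|\xi|^2}{2|z|},$$
(5) gives
$$|x^*y|=x^TUy+r(x,y),\qquad (Er^2)^{1/2}\le\frac{32}{D|z|}. \tag{6}$$

(iv) Both covariance matrices are nonsingular by Lemma 3.2 (ii). Take a singular value decomposition $\Sigma_p^{1/2}U\Sigma_q^{1/2}=\sum_{i=1}^Ds_ia_ib_i^T$, and put
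$$f_i(x)=a_i\cdot\Sigma_p^{-1/2}(x-m_p),\qquad g_i(y)=b_i\cdot\Sigma_q^{-1/2}(y-m_q).$$
These functions are bounded, with mean zero and variance one. The products $f_ig_i$ are orthonormal, and $E[f_ig_i\,x^TUy]=s_i$. Hence (3), (6) and the Cauchy–Schwarz inequality give
$$\sum_is_i\le\frac D\lambda+\sqrt D\,(Er^2)^{1/2}\le\frac w\Lambda+\frac{32}{\sqrt D\,|z|}.$$
On the other hand, the arithmetic-geometric mean inequality, Lemma 3.2 (ii) and (2) give
$$\sum_is_i\ge D(\det\Sigma_p\det\Sigma_q)^{1/(2D)}\ge\frac{w}{5e^3}\ge\frac{2w}\Lambda .$$
Therefore $|z|\le32\Lambda/(w\sqrt D)$. ∎

## 4. The Lower Bound.

### 4.1. Kernels of Small Rank.

Fix $\delta\in(0,1)$. Choose $t\le1/10$, with $1/t$ a positive integer, so small that
$$24t^2\log(1/t)\le c_1w^2/2,\qquad\text{where } w=e^{-1}(t/17)^{1-\delta}. \tag{7}$$
This is possible because $w^2$ is a constant multiple of $t^{2-2\delta}$. Put
$$\kappa=\frac2t\Big(2+\frac{C_1}w\Big),\qquad \epsilon_n=e^{-n}+t^{-2}\exp(-c_1w^2n/2).$$
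The numbers $t$, $w$ and $\kappa$ depend only on $\delta$.

**Theorem 4.1.** *Let $L\le(1-\delta)D$ and $\eta\ge1/n$. Let $\Omega\subset\mathbb B$ and $u,v:\Omega\to\mathbb R^L$ be measurable. Suppose that $k(x,y)=u(x)\cdot v(y)$ satisfies*
$$|k(x,y)|\le|x^*y|+\sqrt\eta\quad\text{and}\quad k(x,x)>\kappa\sqrt\eta\qquad(x,y\in\Omega). \tag{8}$$
*Then $\nu(\Omega)\le2\lceil\log_2n\rceil\epsilon_n$.*

The proof uses two lemmas. The first is Alon's rank bound [1], whose short proof we include.

**Lemma 4.2.** *Let $R>0$. Suppose that a real $M\times M$ matrix of rank at most $D$ has diagonal entries of absolute value greater than $R$, and all other entries of absolute value at most $tR$. Then $M<t^{-2}\exp(c_1w^2D/2)$.*

*Proof:* Put $\ell=\lceil12t^2D\rceil$. By (7) it suffices to show that $M<t^{-2\ell}$. Otherwise we may pass to a principal submatrix and assume $M=t^{-2\ell}$.

Divide each row by its diagonal entry, and raise every entry to the power $\ell$. The resulting matrix $G$ has trace $M$, and $\|G\|_F^2\le M+M^2t^{2\ell}=2M$. Hence
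$$\operatorname{rank}G\ge(\operatorname{tr}G)^2/\|G\|_F^2\ge M/2.$$
But counting monomials of degree $\ell$ in $D$ variables gives
$$\operatorname{rank}G\le\binom{D+\ell-1}{\ell}\le\big(e(1+D/\ell)\big)^\ell\le(3t^2)^{-\ell}\le M/3 ,$$
a contradiction. ∎

**Lemma 4.3.** *Under the assumptions of Theorem 4.1, let $R\ge\kappa\sqrt\eta$. Let $\mathcal X,\mathcal Y\subset\Omega$ be measurable sets with $|k|\le2R$ on $\mathcal X\times\mathcal Y$. Then we can remove a set of measure at most $\epsilon_n$ from each of $\mathcal X$ and $\mathcal Y$ so that $|k|\le R$ on the product of the remaining sets.*

*Proof:* We may assume that both sets are nonempty.

(i) The function $a\mapsto\sup_{y\in\mathcal Y}|a\cdot v(y)|$ is a seminorm on the span of $u(\mathcal X)$, and $u(\mathcal X)$ lies in its ball of radius $2R$. By the usual volume bound, this ball is covered by at most $(1+16/t)^L$ balls of radius $tR/4$. Hence $\mathcal X$ can be partitioned into at most $(17/t)^{(1-\delta)D}$ measurable cells such that
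$$|k(x,y)-k(x',y)|\le tR/2$$
whenever $x,x'$ lie in one cell and $y\in\mathcal Y$. Discard the cells of measure less than $w^D$. By the definition of $w$, their total measure is at most $e^{-D}$. Let $\mathcal X_1$ be the union of the other cells.

(ii) For $x\in\mathcal X_1$ put $\mathcal Y_x=\{y\in\mathcal Y:|k(x,y)|>tR\}$. If $x'$ lies in the cell of $x$ and $y\in\mathcal Y_x$, then (8) gives
$$|x'^*y|\ge tR/2-\sqrt\eta\ge\Big(1+\frac{C_1}w\Big)\frac1{\sqrt D}.$$
The cell has measure at least $w^D$, so Theorem 3.1 implies
$$\nu(\mathcal Y_x)<\exp(-c_1w^2D). \tag{9}$$
Interchanging the roles of the original sets $\mathcal X$ and $\mathcal Y$, we obtain $\mathcal Y_1\subset\mathcal Y$ with $\nu(\mathcal Y\setminus\mathcal Y_1)\le e^{-D}$. For each $y\in\mathcal Y_1$, the bound (9) holds for $\mathcal X_y=\{x\in\mathcal X:|k(x,y)|>tR\}$.

(iii) Choose a longest sequence $(x_i,y_i)\in\mathcal X_1\times\mathcal Y_1$ $(i=1,\ldots,M)$, possibly empty, such that
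$$|k(x_i,y_i)|>R,\qquad |k(x_i,y_j)|\le tR\quad(i\ne j).$$
Its length is bounded by Lemma 4.2. Remove $\bigcup_i\mathcal X_{y_i}$ from $\mathcal X_1$ and $\bigcup_i\mathcal Y_{x_i}$ from $\mathcal Y_1$. By (9), each union has measure at most $t^{-2}\exp(-c_1w^2D/2)$. No remaining pair has $|k(x,y)|>R$, since it could be appended to the sequence. As $D\ge n$, we have removed measure at most $\epsilon_n$ from each set. ∎

*Proof of Theorem 4.1:* Put $j=\lceil\log_2n\rceil$. On $\Omega\times\Omega$ we have
$$|k|\le1+\sqrt\eta\le2\sqrt{n\eta}\le2^j\kappa\sqrt\eta.$$
Applying Lemma 4.3 $j$ times gives $\mathcal X,\mathcal Y\subset\Omega$, each omitting measure at most $j\epsilon_n$, with $|k|\le\kappa\sqrt\eta$ on $\mathcal X\times\mathcal Y$. By the second condition in (8), $\mathcal X$ and $\mathcal Y$ are disjoint. Thus $\nu(\Omega)\le2j\epsilon_n$. ∎

### 4.2. From a Formulation to a Kernel.

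The next lemma is a form of the factorization theorem of Gouveia, Parrilo and Thomas [10]. See also [5] for approximate formulations.

**Lemma 4.4.** *Suppose that there is a formulation with ratio $\alpha$ in a \*-subalgebra of order $N$ and block order $L$. Then there are measurable maps $A,B$ from the unit sphere of $\mathbb K^n$ to positive semidefinite matrices such that*
$$|x^*y|^2\le A(x)\bullet B(y)\le|x^*y|^2+\frac{\alpha-1}n. \tag{10}$$
*Their values lie in one real block diagonal algebra of order at most $N$ and block order at most $L$.*

*Proof:* By Lemma 5.9 of [13], $\mathbb R^N$ is an orthogonal direct sum of minimal invariant subspaces. In a corresponding basis, $\mathcal A$ consists of block diagonal matrices with blocks of order at most $L$. Restrict each block to the range of that block of a relative interior point of $\{Z\in\mathcal A:Z\succeq O\}$. This preserves the feasible set and increases neither order. So we may assume that $\mathcal A$ contains a positive definite matrix.

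For a unit vector $y$, the affine function $y^*\pi(Z)y+(\alpha-1)/n$ has an infimum $\beta(y)\ge0$ on the feasible set. Semidefinite duality under Slater's condition gives a block diagonal $B(y)\succeq O$ with
$$y^*\pi(Z)y+\frac{\alpha-1}n=Z\bullet B(y)+\beta(y)\qquad(Z\in\mathcal A).$$
Choose a feasible $A(x)$ with $\pi(A(x))=xx^*$, and substitute $Z=A(x)$. The case $x^*y=0$ shows that $\beta(y)\le(\alpha-1)/n$, and (10) follows.

All conditions on $A(x)$ and $B(y)$ are semialgebraic. Hence the choices can be made semialgebraically, and are then measurable. ∎

*Proof of Theorem 2.1:* Take $A$ and $B$ from Lemma 4.4, and put $\eta=\alpha/n\ge1/n$. Let $\sigma$ be the uniform probability measure on the unit sphere. The mean of $|x^*y|^2$ is $1/n$, so (10) gives
$$\iint A(x)\bullet B(y)\,d\sigma(x)\,d\sigma(y)\le\eta .$$

(i) Put $K(x)=A(x)^{1/2}B(x)^{1/2}$. We claim that
$$\int\|K(x)\|_1\,d\sigma\le\sqrt{N\eta}. \tag{11}$$
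Let $S$ be a measurable set on which $A$ and $B$ are bounded, and put $P=\int_SB\,d\sigma+sI$ with $s>0$. Then
$$\|K(x)\|_1\le\|A(x)^{1/2}P^{1/2}\|_F\,\|P^{-1/2}B(x)^{1/2}\|_F .$$
The squares of the two factors have integrals over $S$ at most $\eta+O(s)$ and $N$, respectively. Apply the Cauchy–Schwarz inequality, let $s\to0$, and let $S$ increase to the whole sphere. This proves (11).

(ii) By (11), $\|K(x)\|_1\le2\sqrt{N\eta}$ on a set of measure at least $1/2$. By (10), $\|K(x)\|_F^2\ge1$ everywhere. On that set, therefore,
$$\|K(x)\|\ge\frac{\|K(x)\|_F^2}{\|K(x)\|_1}\ge\frac1{2\sqrt{N\eta}}.$$
The norm of a block diagonal matrix is attained in one block, and there are at most $N$ blocks. So there are an index $j$ and a set $\Omega_0$ with $\sigma(\Omega_0)\ge1/(2N)$ on which the block $K_j(x)$ satisfies this lower bound.

Choose left and right unit singular vectors $a(x),b(x)$ for the largest singular value of $K_j(x)$, again semialgebraically. Put
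$$u(x)=A_j(x)^{1/2}a(x),\qquad v(x)=B_j(x)^{1/2}b(x).$$
These vectors have at most $(1-\delta)D$ coordinates. For $x,y\in\Omega_0$,
$$u(x)\cdot v(x)\ge\frac1{2\sqrt{N\eta}},\qquad |u(x)\cdot v(y)|\le\big(A(x)\bullet B(y)\big)^{1/2}\le|x^*y|+\sqrt\eta .$$

(iii) Extend $u$ and $v$, homogeneously of degree one, to $\Omega=\{sx:x\in\Omega_0,\ 1/2\le s\le1\}$. Then $\nu(\Omega)\ge1/(4N)$, the first condition in (8) holds, and $k(x,x)\ge1/(8\sqrt{N\eta})$.

Suppose that $\eta\sqrt N<1/(8\kappa)$. Then the second condition in (8) holds as well, and $\eta\ge1/n$ gives $N<n^2$. By Theorem 4.1,
$$\frac1{4n^2}\le2\lceil\log_2n\rceil\epsilon_n .$$
This is false for all $n\ge n_0$, where $n_0$ depends only on $\delta$. For these $n$ we conclude that $\alpha=n\eta\ge n/(8\kappa\sqrt N)$. For $n<n_0$ we have $\alpha\ge1\ge n/(n_0\sqrt N)$. Thus $c=\min\{1/(8\kappa),1/n_0\}$ has the required property. ∎

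## 5. Construction of Matching Formulations.

### 5.1. Two Auxiliary Constructions.

The formulations are direct sums of two parts. The first reproduces every $X\in\Delta$ with a small error in the operator norm. The second describes the operator norm ball within a constant factor, and is used to cancel that error exactly. The first part is a random completely positive map, of the kind studied in [2, 11], and the net argument for it is standard.

**Lemma 5.1.** *Let $L,M,m$ be positive integers, and put $\Gamma=64D/L$. Suppose that*
$$L\le D,\qquad Mm^2\le D,\qquad Mm\ge4\Gamma^2.$$
*Then there is a linear map $\Phi$ from $\mathcal M_D(\mathbb R)^h$ to the direct sum of $M$ copies of $\mathcal M_L(\mathbb R)^h$ such that $\Phi$ and its adjoint $\Phi^*$ preserve positive semidefiniteness, and*
$$X\preceq\Phi^*\Phi(X)\preceq X+\frac{4\Gamma^2}{Mm}(\operatorname{tr}X)I\qquad\text{for every }X\succeq O .$$

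*Proof:* (i) Let $G_{ja}$ $(1\le j\le M,\ 1\le a\le m)$ be $L\times D$ matrices whose entries are independent centered Gaussians of variance $1/L$. Define two vectors in $\mathbb R^{Mm^2}$ by
$$\tau(x,y)=(G_{ja}x\cdot G_{jb}y)_{j,a,b},\qquad \iota=(\delta_{ab})_{j,a,b},$$
where $\delta_{ab}$ is the Kronecker symbol. We show that, with positive probability,
$$|\tau(x,y)-(x\cdot y)\iota|\le\Gamma|x||y|\qquad\text{for all }x,y\in\mathbb R^D. \tag{12}$$

Fix unit vectors $x,y$ and $\Theta\in\mathbb R^{Mm^2}$, and consider the trilinear form
$$T=\Theta\cdot\big(\tau(x,y)-(x\cdot y)\iota\big).$$
Regard $\Theta$ as a block diagonal matrix with $M$ blocks of order $m$. Then $T=g^TWg-\operatorname{tr}W$, where $g$ is a standard Gaussian vector and $W$ is the symmetric part of $L^{-1}\Theta\otimes I_L\otimes xy^T$. Thus $\|W\|\le1/L$ and $\|W\|_F^2\le1/L$.

For a standard Gaussian $g_1$ and $|s|\le1/4$ we have $Ee^{s(g_1^2-1)}\le e^{2s^2}$. Diagonalizing $W$ gives $Ee^{LT/4}\le e^{L/8}$, and so
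$$\Pr\{T>\Gamma/2\}\le e^{L/8-8D}<13^{-3D}.$$
Each of the three unit spheres has a $1/6$-net with at most $13^D$ points. With positive probability, $T\le\Gamma/2$ on the product of these nets. The maximum of a trilinear form on the spheres is at most twice its maximum on the nets. This proves (12).

(ii) Fix matrices satisfying (12), and put $S=(Mm)^{-1}\sum_{j,a}G_{ja}^TG_{ja}$. We have $|\iota|^2=Mm$, and the orthogonal projection of $\tau(x,y)$ on the line $\mathbb R\iota$ is $(x^TSy)\iota$. Therefore (12) gives
$$\|S-I\|\le\frac\Gamma{\sqrt{Mm}}\le\frac12,\qquad 0\le\frac{|\tau(x,y)|^2}{Mm}-(x^TSy)^2\le\frac{\Gamma^2}{Mm}|x|^2|y|^2. \tag{13}$$
Define the $j$th block of $\Phi(X)$ to be
$$(Mm)^{-1/2}\sum_{a=1}^mG_{ja}S^{-1/2}XS^{-1/2}G_{ja}^T .$$
Both $\Phi$ and $\Phi^*$ preserve positive semidefiniteness, and
$$y^T\Phi^*\Phi(xx^T)y=\frac{|\tau(S^{-1/2}x,S^{-1/2}y)|^2}{Mm}.$$
Since $\|S^{-1}\|\le2$, (13) yields the assertion for $X=xx^T$. The general case follows by addition. ∎

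**Lemma 5.2.** *For a positive integer $r$, put*
$$b=\lceil n/r\rceil,\qquad p=dr(r+1)/2,\qquad s=\lceil\sqrt{2p}\rceil+1 .$$
*There is an injective affine map $F$ from $\mathcal M_n(\mathbb K)^h$ to real symmetric matrices such that*
$$\|W\|\le1\ \Longrightarrow\ F(W)\succeq O\ \Longrightarrow\ \|W\|\le drs .$$
*We can choose $F$ to have either $p$ diagonal blocks of order $2b$, or one block of order $sb$.*

*Proof:* Pad $W$ with zeros to order $rb$. Split it into its $d$ real component matrices, each of which is symmetric or skew-symmetric, and cut these into $b\times b$ blocks. Let $W_1,\ldots,W_p$ be the blocks on or above the diagonals. They determine $W$, and
$$\max_i\|W_i\|\le\|W\|\le dr\max_i\|W_i\| .$$

For the first choice, take the blocks
$$\begin{pmatrix}I&W_i\\W_i^T&I\end{pmatrix}\qquad(i=1,\ldots,p).$$
They are all positive semidefinite exactly when $\max_i\|W_i\|\le1$.

For the second choice, note that $s(s-1)/2\ge p$. Place $W_1,\ldots,W_p$ in distinct positions above the diagonal of an $s\times s$ block matrix. Put their transposes in the mirror positions, $sI$ on the diagonal, and zeros elsewhere. If $\max_i\|W_i\|\le1$, the off-diagonal part has norm at most $s$, so the matrix is positive semidefinite. Conversely, if it is positive semidefinite, its $2\times2$ principal block submatrices give $\max_i\|W_i\|\le s$. ∎

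### 5.2. The Direct Sum.

*Proof of Theorem 2.2:* (i) The map $z\mapsto zz^*$ is real quadratic. Hence there is a linear map $\mathcal E:\mathcal M_D(\mathbb R)^h\to\mathcal M_n(\mathbb K)^h$ with
$$\mathcal E(zz^T)=zz^*/d,$$
where $z$ is read in $\mathbb R^D$ on the left and in $\mathbb K^n$ on the right. It preserves positive semidefiniteness.

We have $\rho(xx^*)=\sum_\omega(x\omega)(x\omega)^T$, where $\omega$ runs over the standard real basis of $\mathbb K$. It follows that $\mathcal E(\rho(X))=X$ for every Hermitian $X$. In particular $\mathcal E(I)=I$.

(ii) Take $\Phi$ and $F$ from Lemmas 5.1 and 5.2, with parameters to be chosen below, and put $\eta=4d\Gamma^2/(Mm)$. Let $\mathcal A$ consist of the matrices $\operatorname{diag}(Z,F(W))$ for which
$$\pi(\operatorname{diag}(Z,F(W))):=\mathcal E\Phi^*(Z)-\eta W$$
has trace one. Here $Z$ is symmetric with $M$ diagonal blocks of order $L$, and $W\in\mathcal M_n(\mathbb K)^h$. Since $F$ is injective, $\pi$ is a well-defined affine map.

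If $Z\succeq O$ and $F(W)\succeq O$, the image is $\succeq-\eta drs\,I$. Conversely, let $X\in\Delta$, and put
$$Z=\Phi(\rho(X))\succeq O,\qquad W=(\mathcal E\Phi^*(Z)-X)/\eta .$$
Since $\operatorname{tr}\rho(X)=d$, Lemma 5.1 and (i) give $O\preceq W\preceq I$. Thus $F(W)\succeq O$, and the image is $X$. We have obtained a formulation with ratio
$$1+n\eta drs=1+\frac{4d^2rs\,\Gamma^2n}{Mm}. \tag{14}$$

(iii) For $1\le M\le n$, choose
$$r=\lceil10/\epsilon\rceil,\qquad L=\lfloor\epsilon n/2\rfloor,\qquad m=\lfloor\sqrt{D/M}\rfloor .$$
Then $Mm^2\le D$, $Mm\ge\sqrt{Mn}/2$ and $s\le\sqrt d\,r+4$. When $n$ is large in terms of $\epsilon$, we also have
$$\Gamma\le256d/\epsilon,\qquad Mm\ge4\Gamma^2,\qquad 2b\le\epsilon n,\qquad sb\le(\sqrt d+\epsilon/2)n .$$
So Lemma 5.1 applies, and the ratio (14) is at most $C'\sqrt{n/M}$, where $C'$ depends only on $\epsilon$.

For (A), take $M=\lfloor N/n\rfloor\ge N/(2n)$ and the first choice of $F$. If $N\ge2pn$, the order is at most $ML+pn\le N$, and the number of blocks is $M+p\le2N/n$. Every block has order at most $\epsilon n$, and the ratio is at most $\sqrt2\,C'n/\sqrt N$.

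For (B), take $M=1$ and the second choice of $F$. The order is $L+sb\le(\sqrt d+\epsilon)n$, and the ratio is at most $C'\sqrt n$. ∎

**Remark.** The constants in Theorems 2.1 and 2.2 deteriorate as $\delta$ and $\epsilon$ tend to zero. We have not determined the best ratio within the transition ranges $N=(\sqrt d+o(1))n$ and $N=(d-o(1))n$, or for blocks of order $o(n)$. Nor have we determined the number of blocks needed for ratios close to $1$. For the standard covering and Gaussian estimates used above, see [12].

## References

[1] N. Alon, "Perturbed identity matrices have high rank: proof and applications," *Combinatorics, Probability and Computing* **18** (2009) 3–15.

[2] G. Aubrun, "On almost randomizing channels with a short Kraus decomposition," *Communications in Mathematical Physics* **288** (2009) 1103–1116.

[3] G. Averkov, "Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization," *SIAM Journal on Applied Algebra and Geometry* **3** (2019) 128–151.

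[4] G. Blekherman, S. S. Dey, M. Molinaro and S. Sun, "Sparse PSD approximation of the PSD cone," *Mathematical Programming* **191** (2022) 981–1004.

[5] G. Braun, S. Fiorini, S. Pokutta and D. Steurer, "Approximation limits of linear programs (beyond hierarchies)," *Mathematics of Operations Research* **40** (2015) 756–772.

[6] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probability Theory and Related Fields* **176** (2020) 737–755.

[7] H. Fawzi, "On representing the positive semidefinite cone using the second-order cone," *Mathematical Programming* **175** (2019) 109–118.

[8] H. Fawzi, "On polyhedral approximations of the positive semidefinite cone," *Mathematics of Operations Research* **46** (2021) 1479–1489.

[9] P. Frankl and V. Rödl, "Forbidden intersections," *Transactions of the American Mathematical Society* **300** (1987) 259–286.

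[10] J. Gouveia, P. A. Parrilo and R. R. Thomas, "Lifts of convex sets and cone factorizations," *Mathematics of Operations Research* **38** (2013) 248–264.

[11] P. Hayden, D. Leung, P. W. Shor and A. Winter, "Randomizing quantum states: constructions and applications," *Communications in Mathematical Physics* **250** (2004) 371–391.

[12] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, Cambridge, 2018).

[13] M. Kojima, S. Kojima and S. Hara, "Linear algebra for semidefinite programming," *RIMS Kôkyûroku* **1004** (1997) 1–23.

[14] T. Lee, Z. Wei and R. de Wolf, "Some upper and lower bounds on PSD-rank," *Mathematical Programming* **162** (2017) 495–521.

[15] G. Li and K. Shu, "Bounds on the semidefinite programming complexity of the Euclidean ball," arXiv:2609.21089, 2026.

[16] D. Song and P. A. Parrilo, "On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones," *Mathematical Programming* **198** (2023) 733–785.

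[17] J. Wang, "A more efficient reformulation of complex SDP as real SDP," arXiv:2307.11599, 2023.
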